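\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbb V}
\newcommand{\A}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Unique continuation and null controllability in a star graph]{Unique continuation and null controllability of fractional parabolic Sturm--Liouville equations in a star graph}
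\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Fractional Sturm--Liouville operator, star graph, unique continuation, null controllability, missing initial data}

\begin{abstract}
We consider the operator $\mathcal D^\alpha_{b^-}(\beta\,\mathbb D^\alpha_{0^+})+q$ in a star graph, with $1/2<\alpha<1$, $\inf\beta>0$ and $q\ge0$. Call a finite union of intervals $\omega$ \emph{anchored} if, on every edge, it reaches the junction or a Neumann leaf. For anchored $\omega$ and bounded measurable coefficients, the associated heat equation is null controllable from $\omega$ in any time. A missing initial datum of bounded energy is then recovered from $\omega$ with logarithmic stability, also with a Caputo time derivative. If $\omega$ is not anchored and $q$ is smooth, we construct smooth $\beta$ for which an eigenfunction vanishes on $\omega$. These coefficients approximate any smooth positive one in every H\"older norm of exponent less than one. Hence, for smooth $q$ and generic continuous $\beta$, null controllability holds if and only if $\omega$ is anchored. Yet an eigenfunction can vanish on an interval, without vanishing on the whole edge, only if $\beta$ is real analytic on that interval. For Lipschitz $\beta$ and regions meeting every edge, null and approximate controllability are equivalent.
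\end{abstract}

\maketitle

\section{Introduction and problem setting}

This paper deals with the following system in a star graph with $N$ edges joined at $x=0$:
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\mathcal D_t^\gamma y^i+\mathcal D^\alpha_{b_i^-}(\beta^i\mathbb D^\alpha_{0^+}y^i)+q^iy^i=\mathbf 1_{\omega_i}h^i&\text{in }(0,T)\times(0,b_i),\ i=1,\dots,N,\\[2pt]
I_{0^+}^{1-\alpha}y^i(\cdot,0)=I_{0^+}^{1-\alpha}y^j(\cdot,0)&\text{in }(0,T),\ i,j=1,\dots,N,\\[2pt]
\sum_{i=1}^N(\beta^i\mathbb D^\alpha_{0^+}y^i)(\cdot,0)=0&\text{in }(0,T),\\[2pt]
I_{0^+}^{1-\alpha}y^i(\cdot,b_i)=0&\text{in }(0,T),\ i=1,\dots,m,\\[2pt]
(\beta^i\mathbb D^\alpha_{0^+}y^i)(\cdot,b_i)=0&\text{in }(0,T),\ i=m+1,\dots,N,\\[2pt]
y^i(0,\cdot)=y^{0,i}&\text{in }(0,b_i),\ i=1,\dots,N.
\end{array}\right.
\end{equation}
The symbols $\mathcal D$ and $\mathbb D$ stand for Caputo and Riemann--Liouville derivatives, $1\le m\le N$, $0<\gamma\le1$ and $1/2<\alpha<1$. The last restriction is the one under which $x^{\alpha-1}$ is square integrable, so that the edges are coupled. The first $m$ leaves are called Dirichlet leaves and the others Neumann leaves. A \emph{region} is a family $\omega=(\omega_i)_i$, where each $\omega_i\subset(0,b_i)$ is a finite, possibly empty, union of open intervals.

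Mophou, Moutamal and Warma \cite{MMW}, following \cite{LMMW}, studied this model with continuous $\beta^i$, controls at the leaves and an unknown initial datum. They used the no-regret controls of Lions \cite{Lions}, and they left the recovery of the missing information for later work. We address two dual questions. If $h=0$, do the values of $y$ on $(0,T)\times\omega$ determine $y^0$, and how stably? If $\gamma=1$, can a control $h\in L^2$ drive every initial datum to zero?

For the nearest known models, the position of $\omega$ is irrelevant. The classical heat equation on an interval is null controllable from any subinterval, even with measurable coefficients, by a theorem of Alessandrini and Escauriaza \cite{AE}. Biccari and Hern\'andez-Santamar\'ia \cite{BH} obtained null controllability for the one-dimensional fractional Laplacian $(-\Delta)^\alpha$, $\alpha>1/2$. Moreover, a function which vanishes on an open set together with its fractional Laplacian is zero \cite{GSU}, and the same holds for fractional powers of smooth elliptic operators \cite{GLX}. This property underlies much of nonlocal control theory, see for instance \cite{Warma}. For quantitative results we refer to \cite{GR,YL}. Unique continuation is known to fail for local elliptic operators with H\"older coefficients in dimension at least three \cite{Plis,Fil}, and for the discrete fractional Laplacian \cite{FRR}. For the operator in \eqref{sys}, spectral results are given in \cite{CK,Tok,TKS}, but we know of no earlier study of its unique continuation.

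It turns out that the answers depend on the following property.

\begin{definition}
A region $\omega$ is \emph{anchored} if, for each $i$, either $\omega_i$ contains an interval $(0,d)$, or $i>m$ and $\omega_i$ contains an interval $(c,b_i)$.
\end{definition}

Our results are as follows. Controllability always refers to $\gamma=1$, while the recovery of $y^0$ is treated for $0<\gamma\le1$.
\begin{enumerate}[(1)]
\item If $\omega$ is anchored and the coefficients are bounded and measurable, with $\inf\beta^i>0$ and $q^i\ge0$, then \eqref{sys} is null controllable in any time. Initial data of bounded energy are recovered with logarithmic stability (Theorem \ref{thm-anch}).
\item If $\omega$ is not anchored and $q$ is smooth, then an eigenfunction vanishes on $\omega$ for a set of smooth $\beta$ which is dense among the positive continuous coefficients. For a generic continuous $\beta$, in the sense of Baire, null controllability fails in every time. Both statements hold in the little H\"older spaces of exponent less than one (Theorem \ref{thm-gen}).
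\item If each $\omega_i$ contains an interval on which $\beta^i$ is \emph{not} real analytic, then $y^0$ is determined and \eqref{sys} is approximately controllable (Corollary \ref{cor-uc}).
\item If $\beta$ is Lipschitz and $\omega$ meets every edge, then null and approximate controllability are equivalent (Theorem \ref{thm-lip}).
\end{enumerate}
In (2), the region may be the whole graph except for an arbitrarily short initial piece of one Dirichlet edge. The failure also affects the boundary controlled system of \cite{MMW}.

Several ideas are borrowed. The proof of (1) combines a moment estimate of the kind used in \cite{GR} with the Lebeau--Robbiano method \cite{LR,Miller}. In (2), we define the coefficient from the solution, as in \cite{Plis}, and we confine a wave by a small oscillation of the coefficient, as Castro and Zuazua do in \cite{CZ}. For a local equation in one dimension, such a wave decays but never vanishes. The new point is that a nonlocal tail allows it to be switched off completely.

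Section \ref{sec-pre} contains the functional setting and four lemmas on fractional integrals. Section \ref{sec-edge} treats unique continuation in a single edge and includes the main construction. Section \ref{sec-graph} is devoted to the star graph, and Section \ref{sec-end} to some closing remarks.

\section{Preliminaries}\label{sec-pre}

Functions are real valued. We write $\norm{\cdot}$ and $(\cdot,\cdot)$ for the $L^2$ norm and scalar product, with a subscript when they are taken over a subset. On an edge $(0,b)$ we put $k_s(x)=x^{s-1}/\Gamma(s)$ and
\[
I_+^sf(x)=\int_0^xk_s(x-y)f(y)\,dy,\qquad I_-^sf(x)=\int_x^bk_s(y-x)f(y)\,dy,
\]
\[
Df=\mathbb D^\alpha_{0^+}f=(I_+^{1-\alpha}f)',\qquad D_-f=-(I_-^{1-\alpha}f)'.
\]
After extension by zero, these operators are restrictions of the Fourier multipliers $(\pm i\xi)^{-s}$ and $(\pm i\xi)^\alpha$. For $0<s<1$, the operators $I_\pm^s$ are injective and map $L^2(0,b)$ into the Sobolev space $H^s(0,b)$. Their kernels are smooth off the diagonal, so they also gain $s$ derivatives locally.

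Let $H^\alpha_{0^+}=\{u\in L^2(0,b):I_+^{1-\alpha}u\in H^1(0,b)\}$, and let $\tau_0u$, $\tau_bu$ be the values of $I_+^{1-\alpha}u$ at $0$ and $b$. Then
\begin{equation}\label{rep}
u=(\tau_0u)k_\alpha+I_+^\alpha Du .
\end{equation}

\begin{assumption}\label{ass}
On each edge, $\beta,q\in L^\infty$, $\operatorname{ess\,inf}\beta>0$ and $q\ge0$.
\end{assumption}

This assumption is in force throughout. Let $D(L)$ be the set of $u\in H^\alpha_{0^+}$ whose flux $w=\beta Du$ has the form
\begin{equation}\label{flux}
w=w(b)+I_-^\alpha g,\qquad g\in L^2(0,b).
\end{equation}
Then $g=\mathcal D^\alpha_{b^-}w$, and we set $Lu=g+qu$ (compare \cite{Tok}). The letters $w$ and $g$ keep this meaning below. By \eqref{rep} and \eqref{flux},
\begin{gather}
\norm w_{H^\alpha}+\norm w_\infty\le C(\norm w+\norm g),\label{wbound}\\
(w,Dv)=(g,v)+w(b)\tau_bv-w(0)\tau_0v,\qquad v\in H^\alpha_{0^+}.\label{green}
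\end{gather}

In the graph, let $\mathbb L^2=\prod_iL^2(0,b_i)$. Let $\V$ consist of the $u\in\prod_iH^\alpha_{0^+}$ such that $\tau_0u^i$ is independent of $i$ and $\tau_{b_i}u^i=0$ for $i\le m$. Since $m\ge1$, we may take $\norm u_\V=\norm{Du}$. Let $\A$ be the positive selfadjoint operator associated with the form $(\beta Du,Dv)+(qu,v)$ on $\V$. By \eqref{green}, $D(\A)$ consists of the $u\in\V$ with components in $D(L)$ such that $\sum_iw^i(0)=0$ and $w^i(b_i)=0$ for $i>m$.

Up to one dimension, $\V$ embeds in $\prod_iH^\alpha(0,b_i)$. Hence $\A$ has compact resolvent, and the span $\mathbb E_\mu$ of the eigenfunctions with eigenvalues at most $\mu$ satisfies
\begin{equation}\label{weyl}
\dim\mathbb E_\mu\le C\mu^{1/(2\alpha)},\qquad\mu\ge1 .
\end{equation}
For $h=0$, the solution of \eqref{sys} is $y(t)=E_\gamma(-t^\gamma\A)y^0$, where $E_\gamma$ is the Mittag-Leffler function.

We begin with a commutation formula.

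\begin{lemma}\label{lem-comm}
Let $\xi\in C^\infty[0,b]$ with $\xi(0)=0$. Then
\[
I_+^\alpha(\xi Dz)=\xi z+\cK_\xi z,\qquad (\cK_\xi z)'=-\alpha\xi'z+\cK'_\xi z,\qquad z\in H^\alpha_{0^+},
\]
where $\cK_\xi$ and $\cK'_\xi$ are Volterra integral operators with bounded kernels.
\end{lemma}

\begin{proof}
Put $p(x,y)=k_\alpha(x-y)(\xi(y)-\xi(x))$. By \eqref{rep} and an integration by parts, in which the terms containing $\tau_0z$ cancel,
\[
I_+^\alpha(\xi Dz)(x)=\xi(x)z(x)-\int_0^x\partial_yp(x,y)\,I_+^{1-\alpha}z(y)\,dy .
\]
The function $\partial_yp$ is $k_\alpha(x-y)$ times a smooth function equal to $\alpha\xi'(x)$ on the diagonal. The kernel of $\cK_\xi$ is $-\int_r^x\partial_yp(x,y)k_{1-\alpha}(y-r)\,dy$. The substitution $y=r+(x-r)s$ shows that it is smooth for $0\le r\le x\le b$ and equals $-\alpha\xi'(x)$ at $r=x$.
\end{proof}

The next lemma is a stability estimate for a moment problem.

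\begin{lemma}\label{lem-mom}
Let $I,I'$ be disjoint compact intervals and let $p$ be an endpoint of $I$. There are $C,\nu>0$ with the following property. Let $\Phi=f\,dy+c\,\delta_p$ with $\norm f_I+|c|\le1$. Suppose that $H(x)=\int_I|x-y|^{\alpha-1}d\Phi(y)$ is within $\eps$ of a constant in $L^2(I')$. Then, for all integers $n\ge1$ and $\varphi\in H^\alpha(I)$,
\[
\Big|\int_I\varphi\,d\Phi\Big|\le\big(C^n\eps^\nu+Cn^{-\alpha}\norm f_I\big)\norm\varphi_{H^\alpha(I)} .
\]
\end{lemma}

\begin{proof}
We may assume that $\eps\le1$ and $\norm\varphi_{H^\alpha}=1$. The function $H$ is holomorphic and bounded in a fixed complex neighborhood of $I'$. By interpolation and the two-constants theorem, it is within $C\eps^\nu$ of a constant on a disc centered at some $x_0\in I'$. Cauchy's inequalities give
\begin{equation}\label{moments}
\Big|\int_I|y-x_0|^{\alpha-1-j}d\Phi(y)\Big|\le C^j\eps^\nu,\qquad j\ge1 .
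\end{equation}
Regard $F=|y-x_0|^{2-\alpha}\varphi$ as a function of $r=1/|y-x_0|$. Extend it to an $H^\alpha$ function with compact support in a larger interval, and truncate its Chebyshev series at degree $n$. The error is $O(n^{-\alpha})$ in $L^2$ and $O(n^{1/2-\alpha})$ uniformly.

Correct the value at the endpoint corresponding to $p$ by a multiple of $\ell^n$, where the affine function $\ell$ equals $1$ there and $0$ at the other endpoint. As $\norm{\ell^n}=O(n^{-1/2})$, we get a polynomial $P$ of degree at most $n$ which equals $F$ at that endpoint, with $\norm{F-P}\le Cn^{-\alpha}$. Its coefficients are bounded by $C^n$. We conclude by using \eqref{moments} for $P$ and the Cauchy--Schwarz inequality for $F-P$.
\end{proof}

We also need a variant of the approximation theorems of \cite{DSV,Bucur}.

\begin{lemma}\label{lem-runge}
Let $J\Subset(0,b)$ be an open interval, let $E\subset(0,b]$ be a compact interval disjoint from $\overline J$, and let $l\in\mathbb N$.
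\begin{enumerate}[\rm(a)]
\item If $E$ lies to the right of $J$, the pairs $\big((u^{(j)}(0))_{0\le j\le l},\,I_+^{1-\alpha}u|_E\big)$, with $u=D_-\psi$ and $\psi\in C_c^\infty(J)$, are dense in $\R^{l+1}\times C^l(E)$.
\item If $E$ lies to the left of $J$, the functions $I_-^\alpha f|_E$, with $f\in C_c^\infty(J)$, are dense in $C^l(E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), we have, with nonzero constants $c_j$ and $c_n'$,
\[
u^{(j)}(0)=c_j\int y^{-1-\alpha-j}\psi\,dy,\qquad I_+^{1-\alpha}u(x)=\sum_{n\ge0}c_n'x^{-\alpha-n}\int y^{n-\alpha}\psi\,dy\quad(x\in E).
\]
If a functional $((t_j),\Lambda)$ annihilates all the pairs, then $\sum_jt_jc_jy^{-1-j}+\sum_nc'_n\Lambda(x^{-\alpha-n})y^n$ vanishes on $J$. This Laurent series converges for $0<|y|<\min E$, so its coefficients are zero. The functions $x^{-\alpha-n}$ span a dense subspace of $C^l(E)$, hence the functional is zero. Part (b) follows in the same way by expanding $k_\alpha(y-x)$ in powers of $x/y$.
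\end{proof}

As with any dense subspace, we may match finitely many continuous linear functionals exactly while approximating.

Finally, let $S\in C^\infty[0,b]$ with $S'>0$. A \emph{profile} is a smooth function $U(x,t)$, $2\pi$-periodic in $t$, which vanishes for $x$ outside a fixed compact subset of $(0,b)$. We write $U^\kappa(x)=U(x,\kappa S(x))$.

\begin{lemma}\label{lem-osc}
If $U$ is a profile with zero mean in $t$, then, as $\kappa\to\infty$,
\[
DU^\kappa\sim\sum_{j\ge0}\kappa^{\alpha-j}(P_jU)^\kappa,\qquad I_-^\alpha U^\kappa\sim\sum_{j\ge0}\kappa^{-\alpha-j}(Q_jU)^\kappa .
\]
On a harmonic $a(x)e^{ilt}$, the operators $P_j$ and $Q_j$ act as real differential operators in $x$ multiplied by $(il)^{\alpha-j}$ and $(-il)^{-\alpha-j}$, respectively. In particular, $P_0=(ilS')^\alpha$ and $Q_0=(-ilS')^{-\alpha}$. For any $M$, the remainders after sufficiently many terms are $O(\kappa^{-M})$ in $C^3[0,b]$, uniformly when $U$, $S$ and $1/S'$ stay bounded in $C^\infty$.
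\end{lemma}

\begin{proof}
The substitution $r=S(y)-S(x)$ gives
\[
I_-^\alpha(ae^{il\kappa S})(x)=e^{il\kappa S(x)}\int_0^\infty k_\alpha(r)B(x,r)e^{il\kappa r}dr .
\]
Here $B$ is smooth and vanishes for large $r$. The function $\partial_r^jB(x,0)$ is a differential expression in $a$, and $B(x,0)=a(x)S'(x)^{-\alpha}$. By \cite[Section 2.8]{Erd}, the integral has the expansion
\[
\sum_{j\ge0}\frac{\Gamma(\alpha+j)}{\Gamma(\alpha)\,j!}\,(-il\kappa)^{-\alpha-j}\,\partial_r^jB(x,0).
\]
The remainders are controlled by finitely many derivatives of $B$, and the same applies to the derivatives in $x$. The Fourier coefficients of $U$ decay rapidly, so we may sum over $l\ne0$. The argument for $DU^\kappa=I_+^{1-\alpha}(U^\kappa)'$ is the same.
\end{proof}

\section{Unique continuation in a single edge}\label{sec-edge}

\subsection{Failure of unique continuation forces analyticity}

\begin{theorem}\label{thm-uc}
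Let $u\in D(L)$ satisfy $u=Lu=0$ on $(c,d)\subset(0,b)$. Then $u=0$ on $(0,b)$ in each of the following cases:
\begin{enumerate}[\rm(a)]
\item $\beta$ is not equal a.e.\ on $(c,d)$ to a real analytic function;
\item $\beta$ coincides on $(c,d)$ with an entire function, for instance a constant.
\end{enumerate}
\end{theorem}

\begin{proof}
On $(c,d)$ we have $Du=G_-$ and $w=G_+$, where
\[
G_-(x)=\frac1{\Gamma(-\alpha)}\int_0^c(x-y)^{-1-\alpha}u(y)\,dy,\qquad G_+(x)=w(b)+\int_d^bk_\alpha(y-x)g(y)\,dy .
\]
These functions are holomorphic off $(-\infty,c]$ and $[d,\infty)$, respectively, and $\beta G_-=G_+$ a.e.\ on $(c,d)$.

Suppose that $G_-\equiv0$, so that also $G_+\equiv0$. The expansions at infinity show that $w(b)=0$, and that all moments of $u|_{(0,c)}$ and $g|_{(d,b)}$ vanish. Thus $u=0$ on $(0,d)$ and $w=0$ on $(c,b)$. By \eqref{rep}, $u=0$.

If $G_-\not\equiv0$, then $\beta=G_+/G_-$ is meromorphic and bounded on $(c,d)$, hence real analytic. This proves (a). In case (b), the identity $\beta G_-=G_+$ extends to both open half-planes. At $x<0$, the function $G_+$ is continuous, while the two boundary values of $G_-$ are
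\[
\frac{e^{\mp i\pi(1+\alpha)}}{\Gamma(-\alpha)}\int_0^c(y-x)^{-1-\alpha}u(y)\,dy .
\]
The integral therefore vanishes for $x<0$, and $G_-\equiv0$.
\end{proof}

\subsection{High frequency estimates}

A \emph{window} is either an interval $K=[c,d]\subset(0,b)$ with $c<d$ (the interior case), or an interval $K=[c,b]$ with $0<c<b$ (the terminal case). By a \emph{neighborhood} of $K$ we mean an interval $(c',d')$ with $0<c'<c$ and $d<d'<b$ in the interior case, and an interval $(c',b]$ with $0<c'<c$ in the terminal case. We put $K^c=(0,b)\setminus K$ and $e(x)=k_{1-\alpha}(b-x)$.

No boundary condition is imposed in the next result.

\begin{proposition}\label{prop-hf}
Let $J$ be a neighborhood of a window $K$. Assume that $\beta$ is Lipschitz, with $R^{-1}\le\beta\le R$, $|\beta'|\le R$ and $q\le R$. There are $\lambda_0$ and $C$, depending only on $\alpha,b,R,K,J$, such that the following hold for $\lambda\ge\lambda_0$ and $z\in D(L)$ with flux $w$.
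\begin{enumerate}[\rm(a)]
\item In the interior case, if $\norm{(L-\lambda)z}\le R\norm z$, then $\norm z\le C\norm z_J$.
\item Let $w=0$ on $J$ and let $s\in\R$, with $s=0$ in the interior case. Put $\mathcal N=\norm{(L-\lambda)z-se}_{K^c}$. Then
\[
\norm z+\lambda^{-1/2}\norm w+\lambda^{-1}|s|\le\mathcal N,\qquad \norm w_\infty+|\tau_0z|+|s|\le C\lambda\mathcal N .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We use a multiplier identity and argue by contradiction.

\textbf{Step 1.} Let $\xi\in C^\infty[0,b]$ vanish at $0$ and $b$, and put $\cM z=(I_+^\alpha(\xi Dz))'$. Since $1-\alpha<1/2$, extension by zero is bounded on $H^{1-\alpha}$. So is multiplication by $\xi/\beta$. Hence
\begin{equation}\label{Mz}
\norm{\cM z}\le C\norm w_{H^{1-\alpha}}\le C\norm w^{2-1/\alpha}\norm w_{H^\alpha}^{1/\alpha-1}.
\end{equation}
If $g\in C_c^\infty(0,b)$, then $(g,\cM z)=-(w',\xi w/\beta)=\frac12\int(\xi/\beta)'w^2$. By \eqref{Mz} and density, the equality of the outer terms holds for all $g\in L^2$.

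As in \eqref{Mz}, we have $z-(\tau_0z)k_\alpha\in H^1(0,b)$. In particular, $\xi z^2$ tends to zero at both ends. By Lemma \ref{lem-comm}, $\cM z=(\xi z)'-\alpha\xi'z+\cK'_\xi z$, so that $(z,\cM z)=(\frac12-\alpha)\int\xi'z^2+(z,\cK'_\xi z)$. With $f=(L-\lambda)z$, we obtain
\begin{equation}\label{virial}
\int_0^b(\xi/\beta)'w^2+(2\alpha-1)\lambda\int_0^b\xi'z^2=2(f-qz,\cM z)+2\lambda(z,\cK'_\xi z).
\end{equation}
We take $\xi=\exp(2R^2x)-1$ to the left of $K$ and $\xi=1-\exp(2R^2(b-x))$ to its right. Then $\xi'$ and $(\xi/\beta)'$ are bounded below by a positive constant on $K^c$.

\textbf{Step 2.} Suppose that (a), or the first inequality in (b), fails along a sequence $\lambda\to\infty$. The coefficients may vary along this sequence. Normalize so that $\norm z+\lambda^{-1/2}\norm w+\lambda^{-1}|s|=1$. In case (a), we have $s=0$, $\norm f\le R$ and $\norm z_J\to0$. In case (b), we have $\norm{f-se}_{K^c}\le1$.

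In both cases, $\norm g_{K^c}\le C\lambda$. In the interior case, averaging \eqref{flux} over $(b-\delta,b)$ gives
\[
|w(b)|\le C(\delta^{-1/2}\lambda^{1/2}+\delta^{\alpha-1/2}\lambda)
\]
for all small $\delta$, so that $w(b)=o(\lambda)$. In the terminal case, $w(b)=0$. Next, $\norm g_K\le C\lambda$. This is clear in (a). In (b), it follows from $g=D_-(w-w(b))$ and $w=0$ on $J$. Together with \eqref{wbound} and \eqref{rep}, the same bounds show that the first inequality in (b) implies the second.

Now $g/\lambda$ is bounded and $I_-^\alpha(g/\lambda)\to0$ in $L^2$. Hence $g/\lambda\rightharpoonup0$. Along a subsequence, $z\rightharpoonup z_\infty$ and $s/\lambda\to s_\infty$. Let $\chi\ge0$ be smooth, supported in $J$, and equal to $1$ near $K$.

In case (a), $z_\infty=0$. By Lemma \ref{lem-comm} and the compactness of $\cK_\chi$,
\[
\int\chi w^2/\beta=-w(b)\int\chi'I_+^{1-\alpha}z+(g,\chi z+\cK_\chi z)=o(\lambda).
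\]

In case (b), $z_\infty=-s_\infty e$ on $K^c$, and $I_+^{1-\alpha}z_\infty$ is constant on $J$. Since $I_+^{1-\alpha}e$ is strictly increasing, $s_\infty=0$. Lemma \ref{lem-comm} gives $z=-\cK_\chi z$ and $z'=-\cK'_\chi z$ on $K$. Thus $z_\infty$ is supported in $K$ and solves there a homogeneous Volterra equation. It follows that $z_\infty=0$ and that $z\to0$ in $H^1(K)$.

\textbf{Step 3.} In both cases, $s=o(\lambda)$ and $\norm w_K^2+\lambda\norm z_K^2=o(\lambda)$. The left side of \eqref{virial} is therefore at least a positive multiple of $\lambda$.

We claim that the right side is $o(\lambda)$. Indeed, $\cK'_\xi z\to0$, and \eqref{Mz} gives $\norm{\cM z}\le C\lambda^{1/(2\alpha)}=o(\lambda)$. This settles case (a). In case (b), two terms remain. First, $(f,\cM z)_K=o(\lambda)$, because $\norm f_K\le C\lambda$ and $\norm{\cM z}_K\to0$. Second, in the terminal case, an integration by parts shows that $(e,\cM z)_{K^c}$ is bounded, so that $s(e,\cM z)_{K^c}=o(\lambda)$. We have reached a contradiction.
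\end{proof}

\subsection{Moving an error to a neighborhood of the window}

It is convenient to integrate the eigenvalue equation. We define
\[
\cR v=\beta Dv-I_-^\alpha((\lambda-q)v),\qquad \cT v=\big(\tau_0v,\ \tau_bv,\ I_-^\alpha((\lambda-q)v)(0)\big).
\]
If $u\in H^\alpha_{0^+}$ and $\iota\in\R$, then \eqref{flux} shows that
\begin{equation}\label{goal}
\cR u=\iota,\ \ \cT u=(0,0,-\iota)\quad\Longrightarrow\quad Lu=\lambda u,\ \ \tau_0u=\tau_bu=w(0)=0,\ \ w(b)=\iota .
\end{equation}

\begin{lemma}\label{lem-move}
Let $\beta$, $1/\beta$ and $q$ stay bounded in $C^\infty[0,b]$. Let $J$, $\Omega$, $\Omega'$ be neighborhoods of a window $K$, of $\overline J$ and of $\overline\Omega$, respectively. Let $\lambda$ be large, $F\in L^2(0,b)\cap C^\infty(0,b)\cap H^3(\Omega')$ and $\mathbf c\in\R^3$. Then there is $v\in H^\alpha_{0^+}\cap C^\infty(0,b)$ such that $v=0$ on $K$, $\cT v=\mathbf c$, $\cR v=F$ outside $J$, and
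\[
\norm{Dv}_{C^1(\overline\Omega)}+\norm{\cR v}_{C^1(\overline\Omega)}\le C\lambda^{11}\big(\norm F+\norm F_{H^3(\Omega')}+|\mathbf c|\big).
\]
\end{lemma}

\begin{proof}
Let $K_1$ be the closure of a neighborhood of $K$, and let $J'$ be a neighborhood of $K_1$ with $\overline{J'}\subset J$.

\textbf{Step 1.} Write $\mathbf c=(c_0,c_1,c_2)$. Apply Proposition \ref{prop-hf}(b) to $K_1$ and $J'$. By the Riesz theorem, there is a linear map $\mathcal S:(F,\mathbf c)\mapsto v$ from $L^2\times\R^3$ to $L^2$, of norm at most $C\lambda$, such that $v=0$ on $K_1$ and
\[
(v,(L-\lambda)z-se)=(F,Dz)+c_0w(0)-c_1(w(b)+s)-c_2\tau_0z
\]
for all pairs $(z,s)$ allowed in that proposition.

We may take $z=a\,k_\alpha+I_+^\alpha(w/\beta)$, with $a\in\R$ and $w\in C^\infty[0,b]$ vanishing on $J'$. Then $g=-I_-^{1-\alpha}w'$. With $V=I_+^{1-\alpha}v$ and $Y=I_-^\alpha((\lambda-q)v)$, the left side equals
\[
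-(V,w')-(Y,w/\beta)-aY(0)-s(v,e).
\]
Hence $V$ is of class $H^1$ outside $\overline{J'}$, and $\beta V'=F+Y$ there. Moreover, $V(0)=c_0$, $V(b)=c_1$ and $Y(0)=c_2$. In the terminal case we use here that $V(b)=(v,e)$. Thus $\cR v=F$ outside $\overline{J'}$ and $\cT v=\mathbf c$.

Each use of the relations $\beta V'=F+Y$ and $v=(I_+^\alpha V)'$ gains $2\alpha>1$ derivatives locally, at the cost of a factor $C\lambda$. So $v$ is smooth in $(0,b)\setminus\overline{J'}$ if $F$ is smooth. On compact subsets of $\Omega'\setminus\overline{J'}$, its $H^3$ norm is at most $C\lambda^3(\norm v+\norm F_{H^3(\Omega')})$.

\textbf{Step 2.} It remains to regularize $v$ near $\overline{J'}$. Take smooth $\chi,\chi_1$ supported in $J$, with $\chi=1$ near $\overline{J'}$ and $\chi_1=1$ near $\supp\chi$. Let $\varrho$ be a mollifier of width $\lambda^{-3}$, and put $\Delta v=\varrho*(\chi v)-\chi v$. For $v=\mathcal S(F,\mathbf c)$, define
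\[
\mathcal E(F,\mathbf c)=\big((1-\chi_1)\cR\Delta v,\ \cT\Delta v\big).
\]
Only smooth kernels occur in this expression, and $\norm{\Delta v}_{H^{-1}}\le C\lambda^{-3}\norm v$. For each $l$, the map $\mathcal E$ therefore has norm $O(\lambda^{-1})$ from $L^2\times\R^3$ to $C^l[0,b]\times\R^3$.

Put $\tilde v=\mathcal S(I+\mathcal E)^{-1}(F,\mathbf c)$. The function $\tilde v+\Delta\tilde v=(1-\chi)\tilde v+\varrho*(\chi\tilde v)$ is smooth in $(0,b)$, vanishes on $K$, and satisfies the required equations. Near $\overline\Omega$, the $H^3$ norms of its two terms are bounded by $C\lambda^4$ and $C\lambda^{10}$ times the norm of the data. The estimate follows.
\end{proof}

\subsection{Eigenfunctions vanishing on a window}

Here is the main result of this section. We set $\iota=0$ in the interior case and $\iota=1$ in the terminal case.

\begin{theorem}\label{thm-hid}
Let $\beta,q\in C^\infty[0,b]$ with $\beta>0$ and $q\ge0$. Let $K$ be a window, $0\le\theta<1$ and $\eps>0$. For every sufficiently large $\lambda$, there are a positive $\tilde\beta\in C^\infty[0,b]$ with $\norm{\tilde\beta-\beta}_{C^\theta}<\eps$ and a function $u\ne0$ such that, for the operator $L$ with coefficients $\tilde\beta$ and $q$,
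\[
Lu=\lambda u,\qquad u=0\ \text{ on }K,\qquad\tau_0u=\tau_bu=w(0)=0,\qquad w(b)=\iota .
\]
\end{theorem}

\begin{proof}
If $\cR u=\iota+r$ and $Du>0$ on $\supp r$, then subtracting $r/Du$ from the coefficient removes $r$. We construct $u$ so that this quotient is small.

Let $J$, $W$, $W'$ be neighborhoods of $K$, $\overline J$ and $\overline W$. Fix an open interval $J_0\Subset(0,\inf W')$. In the interior case, fix also $b'\in(\sup W',b)$ and an open interval $J_1\Subset(\sup W',b')$, and put $b''=\sup J_1$. In the terminal case, put $b'=b''=b$. Let $\zeta$ be smooth, supported in $W'$ and equal to $1$ on $W$. Let $\chi$ be smooth, equal to $0$ on $[0,\sup J_0]$ and to $1$ on $[\inf W',b]$. We take $n=12$ and write $\cR_0u=\beta Du+I_-^\alpha(qu)$.

\textbf{Step 1: the nonlocal tail.} We construct functions $u_0,\dots,u_n$, and $\psi_0,\dots,\psi_n\in C^\infty[0,b]$ supported in $[\inf J_0,b'']$, such that
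\begin{equation}\label{chain}
I_-^\alpha u_0=\psi_0,\qquad I_-^\alpha u_{j+1}=\cR_0u_j-\iota\delta_{j0}+\psi_{j+1}\quad(0\le j<n).
\end{equation}
With $l_j=2(n-j)+2$, we require the following:
\begin{enumerate}[(i)]
\item $u_j\in H^{l_j}(0,b)\cap C^\infty(0,b)$ and $u_j=0$ on $W$;
\item the derivatives of $u_j$ of order less than $l_j$ vanish at $0$, and $\tau_bu_j=0$;
\item in the interior case, the derivatives of $I_+^{1-\alpha}u_j$ of order less than $l_j$ vanish at $b$.
\end{enumerate}

Apply Lemma \ref{lem-runge}(a) with $E=[\inf W',b]$. It gives $\psi_0\in C_c^\infty(J_0)$ such that $u_0=D_-\psi_0$ satisfies (i)--(iii), $u_0^{(l_0)}(0)=1$, and $Du_0>0$ on $[\inf W',b']$. In the terminal case, we make $Du_0$ as close as we wish to $1/\beta$ in $C^1(E)$. Near $0$, the function $Du_0$ is asymptotic to a positive multiple of $x^{l_0-\alpha}$. Hence, for some $0<\delta<\inf J_0$,
\begin{equation}\label{pos}
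Du_0>0\quad\text{on }(0,\delta]\cup[\inf W',b'].
\end{equation}

Given $u_j$, put $w_j=\beta Du_j\in H^{l_j-1}(0,b)$. In the terminal case, let $\tilde\psi=-\chi(w_j-\delta_{j0})$. In the interior case, let $\tilde\psi=\chi I_-^\alpha f$, where $f\in C_c^\infty(W'\cup J_1)$ equals $-D_-w_j$ on $W$. For $\psi\in C_c^\infty(J_0)$, set
\[
\psi_{j+1}=\tilde\psi+\psi,\qquad u_{j+1}=qu_j+D_-(w_j-\iota\delta_{j0}+\psi_{j+1}).
\]
The function in parentheses, extended by zero to the right of $b$, lies in $H^{l_j-1}(0,\infty)$. So \eqref{chain} holds and $u_{j+1}\in H^{l_j-2}(0,b)$. Since $D_-$ only involves values to the right, $u_{j+1}=0$ on $W$ for every choice of $\psi$. By Lemma \ref{lem-runge}(a), we can choose $\psi$ so that (ii) and (iii) hold.

We may also arrange that
\begin{equation}\label{small}
\norm{\zeta\psi_1/Du_0}_{C^\theta}<\eps/2 .
\end{equation}
In the terminal case, this holds because $\psi_1=1-\beta Du_0$ on $W'$. In the interior case, $\psi_1=I_-^\alpha f$ on $W'$. By Lemma \ref{lem-runge}(b), the part of $f$ in $J_1$ can be chosen to make this function arbitrarily small in $C^1(\overline{W'})$.

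Put $u_{\rm lo}=\sum_{j=0}^n\lambda^{-j}u_j$ and $\Psi=\sum_{j=0}^n\lambda^{1-j}\psi_j$. By \eqref{chain}, $\cR u_{\rm lo}=\iota-\Psi+\lambda^{-n}\cR_0u_n$. Evaluating at $x=0$ gives $\cT u_{\rm lo}=(0,0,-\iota)+O(\lambda^{-n})$. On $W'$ we have $\psi_0=0$. Hence
\[
\beta_\lambda=\beta+\zeta\Psi/Du_{\rm lo}
\]
converges in $C^\infty[0,b]$ to $\beta+\zeta\psi_1/Du_0$. We may assume that $\eps<\min\beta$, so that this limit is positive. From now on, $\cR$ is formed with $\beta_\lambda$. Then
\begin{equation}\label{lo}
\cR u_{\rm lo}=\iota+\lambda\rho+\lambda^{-n}\cR_0u_n,\qquad\rho=-\lambda^{-1}(1-\zeta)\Psi .
\end{equation}
The function $\rho$ stays bounded in $C^\infty$ and is supported in $[\inf J_0,b'']\setminus W$.

\textbf{Step 2: the wave.} Choose $\sigma\in C_c^\infty((0,b')\setminus\overline J)$ with $0\le\sigma\le1$ and $\sigma=1$ on $[\delta,b'']\setminus W$. Building it from the function $\exp(-1/x)$, we can ensure that $|\sigma^{(j)}|\le C_{j,\eta}\sigma^{1-\eta}$ for all $j$ and $0<\eta<1$. By \eqref{pos}, there is $c_*>0$ such that
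\begin{equation}\label{alt}
\text{at each point of }\supp\sigma,\text{ either }\sigma=1\text{ or }Du_0\ge c_* .
\end{equation}

Let $\kappa=\lambda^{1/(2\alpha)}$ and $S(x)=\int_0^x\beta_\lambda^{-1/(2\alpha)}$. Fix $M=2n+3$. For profiles with zero mean, Lemma \ref{lem-osc} gives
\[
\cR(\kappa^{-\alpha}U^\kappa)=(\cP_0U+\kappa^{-1}\cP_1U)^\kappa+O(\kappa^{-M})\quad\text{in }C^3[0,b].
\]
On the $l$-th harmonic, $\cP_0$ is the multiplication by $\beta_\lambda^{1/2}(il)^\alpha(1-|l|^{-2\alpha})$. The operator $\cP_1$ is a finite sum of differential operators in $x$ composed with Fourier multipliers in $t$. Its coefficients stay bounded in $C^\infty$, because the terms containing $q$ carry the factor $\kappa^{-2\alpha}\le\kappa^{-1}$.

Take three smooth periodic functions, supported in $\{\cos t\ge1/2\}$ and biorthogonal to $1,\cos t,\sin t$. They define a projection $\Pi$, acting in $t$, such that $\Pi F$ is supported in $\{\cos t\ge1/2\}$ and $F-\Pi F$ contains only harmonics with $|l|\ge2$. On these harmonics, $\cP_0$ is invertible.

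Let $U_0$ be the profile with harmonics $\pm1$ such that $P_0U_0=\sigma\cos t$. Then $\cP_0U_0=0$. Define recursively
\[
F_1=\cP_1U_0+\rho,\qquad U_j=-\cP_0^{-1}(F_j-\Pi F_j),\qquad F_{j+1}=\cP_1U_j\quad(j\ge1).
\]
With $U=\sum_{j=0}^M\kappa^{-j}U_j$ and $G=\sum_{j=1}^M\kappa^{1-j}\Pi F_j$, we get
\[
(\cP_0+\kappa^{-1}\cP_1)U+\kappa^{-1}\rho=\kappa^{-1}G+\kappa^{-M-1}F_{M+1}.
\]
Put $u_{\rm hi}=\lambda\kappa^{1-\alpha}U^\kappa$. This function vanishes on $J$. Since $\lambda\kappa^{1-M}\le\lambda^{-n}$, we have in $C^3[0,b]$
\begin{equation}\label{hi}
\cR u_{\rm hi}+\lambda\rho=\lambda G^\kappa+O(\lambda^{-n}),\qquad Du_{\rm hi}=\lambda\kappa\,\sigma\cos(\kappa S)+\lambda H^\kappa+O(\lambda^{-n}),
\end{equation}
for a profile $H$. Repeated integration by parts gives $\cT u_{\rm hi}=O(\lambda^{-n})$.

The profiles $G$ and $H$ are obtained from $\sigma$ and $\rho$ by operators which are differential in $x$, and $\sigma=1$ on $\supp\rho$. Hence, for every derivative $\partial^a$ in $(x,t)$,
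\begin{equation}\label{GH}
|\partial^aG|+|\partial^aH|\le C_{a,\eta}\,\sigma^{1-\eta}.
\end{equation}

\textbf{Step 3: the exact solution.} By \eqref{lo} and \eqref{hi},
\[
\cR(u_{\rm lo}+u_{\rm hi})=\iota+\lambda G^\kappa+F .
\]
The error $F$ is smooth in $(0,b)$, and up to $b$ in the terminal case. It is $O(\lambda^{-n})$ in $L^2(0,b)$, and in $H^3$ on every neighborhood of $K$. Apply Lemma \ref{lem-move} to $-F$ and $\mathbf c=(0,0,-\iota)-\cT(u_{\rm lo}+u_{\rm hi})$, with $\Omega\supset\supp\sigma$. If $v$ is the resulting function, then $u=u_{\rm lo}+u_{\rm hi}+v$ vanishes on $K$ and
\[
\cT u=(0,0,-\iota),\qquad\cR u=\iota+\lambda G^\kappa+r .
\]
Here $r$ is smooth and supported in $\overline J$. As $n=12$, we have $\norm r_{C^1}=O(\lambda^{-1})$ and
\begin{equation}\label{Du}
Du=Du_0+\lambda\kappa\,\sigma\cos(\kappa S)+\lambda H^\kappa+O(\lambda^{-1})\quad\text{in }C^1(\overline\Omega).
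\end{equation}

\textbf{Step 4: the coefficient.} On $\overline J$, \eqref{Du} reduces to $Du=Du_0+O(\lambda^{-1})$. By \eqref{pos}, $u\ne0$ and $r/Du\to0$ in $C^1$.

Fix $0<\eta<(1-\theta)/3$ and put $\Theta=1+\lambda\kappa\sigma$. Since $\lambda\kappa\le\kappa^3$,
\[
\lambda\sigma^{1-\eta}=\kappa^{-1}(\lambda\kappa)^\eta(\lambda\kappa\sigma)^{1-\eta}\le\kappa^{3\eta-1}\Theta .
\]
On $\supp G^\kappa$ we have $\cos(\kappa S)\ge1/2$. On this set, for large $\lambda$, \eqref{alt}, \eqref{GH} and \eqref{Du} yield
\[
Du\ge C^{-1}\Theta,\qquad|(Du)'|\le C\kappa\Theta,\qquad|\lambda G^\kappa|\le C\kappa^{3\eta-1}\Theta,\qquad|(\lambda G^\kappa)'|\le C\kappa^{3\eta}\Theta .
\]
The quotient $\lambda G^\kappa/Du$, extended by zero, is therefore smooth. It is $O(\kappa^{3\eta-1})$ and its derivative is $O(\kappa^{3\eta})$. By interpolation, its $C^\theta$ norm is $O(\kappa^{3\eta+\theta-1})$, which tends to zero. We set
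\[
\tilde\beta=\beta_\lambda-(\lambda G^\kappa+r)/Du .
\]
By \eqref{small}, $\norm{\tilde\beta-\beta}_{C^\theta}<\eps$ for large $\lambda$. With this coefficient $\cR u=\iota$, and \eqref{goal} completes the proof.
\end{proof}

\section{Controllability and recovery of the initial datum in a star graph}\label{sec-graph}

\subsection{Two spectral criteria}

Let $\gamma=1$. By duality \cite[Section 11.2]{TW}, null controllability in time $T$ is equivalent to
\begin{equation}\label{obs}
\norm{e^{-T\A}\varphi}^2\le C\int_0^T\norm{e^{-t\A}\varphi}_\omega^2\,dt,\qquad\varphi\in\mathbb L^2 .
\end{equation}
Approximate controllability holds if and only if the integral vanishes only for $\varphi=0$.

\begin{lemma}\label{lem-fat}
Let $0<\gamma\le1$, $T>0$ and $h=0$. The restriction of $y$ to $(0,T)\times\omega$ determines $y^0\in\mathbb L^2$ if and only if no eigenfunction of $\A$ vanishes on $\omega$.
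\end{lemma}

\begin{proof}
Necessity is clear. Suppose that $y=0$ on $(0,T)\times\omega$. By analyticity in time, this holds for all $t>0$. Taking the Laplace transform, we see that $(s+\A)^{-1}y^0$ vanishes on $\omega$ for $s>0$. So do its residues, which are the spectral projections of $y^0$.
\end{proof}

Together with Theorem \ref{thm-uc}, this gives the following.

\begin{corollary}\label{cor-uc}
Suppose that each $\omega_i$ contains an interval on which $\beta^i$ satisfies {\rm(a)} or {\rm(b)} of Theorem \ref{thm-uc}. Then, for every $T>0$, the initial datum is determined in the sense of Lemma \ref{lem-fat}. For $\gamma=1$, \eqref{sys} is approximately controllable.
\end{corollary}

The second criterion is a form of the Lebeau--Robbiano method. The final summation is that of Miller \cite{Miller}.

\begin{lemma}\label{lem-LR}
Let $0<p_0<1$, and suppose that for all large $\mu$
\begin{equation}\label{poly}
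\norm u\le e^{\mu^{p_0}}\max_{0\le j\le\mu^{p_0}}\norm{\A^ju}_\omega,\qquad u\in\mathbb E_\mu .
\end{equation}
Then \eqref{obs} holds for every $T>0$.
\end{lemma}

\begin{proof}
Let $u\in\mathbb E_\mu$ and $f(t)=\mathbf 1_\omega e^{-t\A}u$. Let $P$ be the Taylor polynomial of $f$ of degree $n=\lceil10\mu^{p_0}\rceil$. On $(0,\mu^{-2})$ we have $\norm{f-P}\le\mu^{-n}\norm u$. For large $\mu$, the inequalities of Markov and Nikolskii give $\norm{P^{(j)}(0)}\le\mu^{4j+2}\norm P_{L^2(0,\mu^{-2})}$. Insert this in \eqref{poly} and absorb the remainder. For a fixed $p\in(p_0,1)$ and large $\mu$, we obtain
\begin{equation}\label{short}
\norm u\le e^{\mu^p}\norm f_{L^2(0,\mu^{-2})}.
\end{equation}

Put $B=2^{1/(1-p)}$. For small $\tau>0$, define $\mu$ by $\mu^{1-p}=2B/\tau$, and let $a(\tau)=\mu^p$. Then $\mu^{-2}\le\tau/2$ and $\mu\tau/2=Ba(\tau)=2a(\tau/2)$. For any $u\in\mathbb L^2$, apply \eqref{short} to the projection of $e^{-\tau\A/2}u$ on $\mathbb E_\mu$. The other modes decay like $e^{-\mu t}$, so that
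\[
e^{-2a(\tau)}\norm{e^{-\tau\A}u}\le e^{-a(\tau)}\norm{e^{-t\A}u}_{(0,\tau)\times\omega}+e^{-2a(\tau/2)}\norm u .
\]
It suffices to treat small $T$. Take $\tau=2^{-j}T$ and $u=e^{-\tau\A}\varphi$. The sum over $j\ge1$ telescopes and yields \eqref{obs}.
\end{proof}

\subsection{Anchored regions}

\begin{theorem}\label{thm-anch}
Let $\omega$ be anchored, let the coefficients satisfy only Assumption \ref{ass}, and let $T>0$.
\begin{enumerate}[\rm(a)]
\item For $\gamma=1$, the system \eqref{sys} is null controllable in time $T$.
\item For $0<\gamma\le1$, $h=0$ and $0<\norm{y^0}_\V\le1$,
\[
\norm{y^0}\le C\Big[\log\Big(2+\norm y_{(0,T)\times\omega}^{-1}\Big)\Big]^{-\alpha}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} We claim that every nonzero $u\in D(\A)$ satisfies
\begin{equation}\label{log}
\norm u_\V\le C\norm{\A u}\Big[\log\Big(2+\frac{\norm{\A u}}{\norm u_\omega+\norm{\A u}_\omega}\Big)\Big]^{-\alpha}.
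\end{equation}
Let $\norm{\A u}=1$ and $\eps=\norm u_\omega+\norm{\A u}_\omega$. Then $\norm u_\V$, $\norm{g^i}$ and $\norm{w^i}_{H^\alpha}$ are bounded, and $\norm{g^i}_{\omega_i}\le C\eps$. We estimate $(g,u)$ on one edge, dropping the index.

Suppose first that $\omega\supset(0,d)$. For $0\le\chi\in C_c^\infty(0,d)$, the function $D_-(\chi w)$ vanishes on $(d,b)$. Hence
\[
\int\chi w^2/\beta=(u,D_-(\chi w))\le C\eps .
\]
On a compact interval $I'\subset(0,d)$, the function
\[
w(b)+I_-^\alpha(\mathbf 1_{(d,b)}g)=w-I_-^\alpha(\mathbf 1_{(0,d)}g)
\]
is therefore $O(\eps^{1/2})$ in $L^2$. Apply Lemma \ref{lem-mom} on $I=[d,b]$, with $\Phi=g\,dy$ and $\varphi=u$. For some $\nu>0$, we get
\begin{equation}\label{edge}
|(g,u)|\le C^n\eps^\nu+Cn^{-\alpha}\norm u_\V,\qquad n\ge1 .
\end{equation}

Suppose next that $\omega\supset(c,b)$ and $w(b)=0$. By \eqref{flux}, $\norm{Du}_{(c,b)}\le C\eps$. Let $\Phi=Du\,dy+(\tau_0u)\delta_0$ on $I=[0,c]$. By \eqref{rep}, $\int_Ik_\alpha(x-y)\,d\Phi(y)$ is $O(\eps)$ in $L^2(c,b)$. By \eqref{green}, $(g,u)=\int_Iw\,d\Phi+O(\eps)$. Lemma \ref{lem-mom} with $\varphi=w$ gives \eqref{edge} again.

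Since $\sum_i(g^i,u^i)=(\beta Du,Du)$, we deduce that $\norm u_\V\le C^n\eps^{\nu/2}+Cn^{-\alpha}$. In particular $\eps>0$. Taking for $n$ a small multiple of $|\log\eps|$ when $\eps$ is small, we obtain \eqref{log}.

\textbf{Step 2.} For $u\in\mathbb E_\mu$ we have $\norm{\A u}\le C\mu^{1/2}\norm u_\V$. So \eqref{log} gives
\[
\norm u\le Ce^{C\mu^{1/(2\alpha)}}(\norm u_\omega+\norm{\A u}_\omega).
\]
As $1/(2\alpha)<1$, Lemma \ref{lem-LR} proves (a).

\textbf{Step 3.} Let now $\eps=\norm y_{(0,T)\times\omega}$, which we may assume small. We have $0\le1-E_\gamma(-s)\le Cs^{1/2}$ for $s\ge0$, hence $\norm{y(t)-y^0}\le Ct^{\gamma/2}$. Averaging over a short time interval gives $\norm{y^0}_\omega\le C\eps^p$, with $p=\gamma/(1+\gamma)$.

Put $z=\int_0^Tk_{1+\gamma}(T-t)y(t)\,dt$. By the equation,
\[
\A z=\int_0^T(y^0-y(t))\,dt=\int_0^T\big(1-E_\gamma(-t^\gamma\A)\big)y^0\,dt .
\]
Thus $\norm z_\omega+\norm{\A z}_\omega\le C\eps^p$. The spectral multiplier on the right lies between two positive constants. Therefore $\norm{\A z}$ is comparable to $\norm{y^0}$, and $\norm{y^0}^2\le C(\A z,y^0)\le C\norm z_\V$. By \eqref{log},
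\[
\norm{y^0}\le C\big[\log(2+C^{-1}\norm{y^0}\eps^{-p})\big]^{-\alpha}.
\]
Distinguishing whether or not $\norm{y^0}\le\eps^{p/2}$, we obtain (b).
\end{proof}

\subsection{Regions which are not anchored}

For $0\le\theta<1$, let $\mathfrak B_\theta$ be the set of strictly positive elements of the closure of $\prod_iC^\infty[0,b_i]$ in $\prod_iC^\theta[0,b_i]$. It is an open subset of a Banach space. The set $\mathfrak B_0$ is the class of positive continuous coefficients used in \cite{MMW}. A property is \emph{generic} if it holds on a countable intersection of dense open sets.

\begin{theorem}\label{thm-gen}
Let $q^i\in C^\infty[0,b_i]$ be nonnegative and let $0\le\theta<1$.
\begin{enumerate}[\rm(a)]
\item If $\omega$ is not anchored, the smooth $\beta$ for which $\A$ has an eigenfunction vanishing on $\omega$ are dense in $\mathfrak B_\theta$.
\item Let $\gamma=1$. For generic $\beta\in\mathfrak B_\theta$, the following holds for every region $\omega$ and every $T>0$. The system \eqref{sys} is null controllable if and only if $\omega$ is anchored. It is approximately controllable whenever $\omega$ meets every edge.
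\item Let $\gamma=1$. For generic $\beta\in\mathfrak B_\theta$ and every region with $\omega_i\Subset(0,b_i)$ for some $i$, including the empty region, null controllability fails in every time even if $L^2(0,T)$ controls are added in all the leaf conditions.
\item Fix $0<\gamma\le1$, $T>0$ and a continuous nondecreasing function $\varpi$ with $\varpi(0)=0$. For generic $\beta\in\mathfrak B_\theta$ and every region which is not anchored, there is no $C$ such that $\norm{y^0}\le C\varpi(\norm y_{(0,T)\times\omega})$ whenever $h=0$ and $\norm{y^0}_\V\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} If $\omega$ is not anchored, there is an edge $i$ such that $\omega_i$ lies in a window $K$, where $K$ is interior if $i>m$. Apply Theorem \ref{thm-hid} on this edge, and extend $u$ by zero to the other edges. The junction conditions hold because $\tau_0u=w(0)=0$. The leaf condition holds because $\tau_{b_i}u=0$, and $w(b_i)=0$ if $i>m$. This proves (a).

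Every region which is not anchored is contained in one of countably many such regions. The same is true of the regions in (c). In the negative statements we may therefore fix $\omega$.

\textbf{Step 2.} The operator $\A^{-1}:\mathbb L^2\to\V$ depends continuously on $\beta$ for the uniform norm. So does $E_\gamma(-t^\gamma\A)$, as an operator in $\mathbb L^2$, for each $t>0$.

For an integer $n\ge1$, let $\mathcal O_n$ be the set of $\beta$ for which \eqref{obs} fails with $T=C=n$. It is open by dominated convergence, and dense by (a). If \eqref{obs} holds for some $T$ and $C$, it holds for all larger values of both. Hence null controllability fails in every time for $\beta\in\bigcap_n\mathcal O_n$. Likewise, the set of $\beta$ for which the inequality in (d) fails with $C=n$ is open and dense. This proves (d).

The coefficients which are Lipschitz with a given constant on a given interval form a closed subset of $\mathfrak B_\theta$. Its interior is empty, because $\theta<1$. A generic $\beta$ is therefore analytic on no interval. Now (b) follows from Theorem \ref{thm-anch} and Corollary \ref{cor-uc}.

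\textbf{Step 3.} Let $v\in L^2(0,T)^N$ be a control in the leaf conditions. In accordance with \eqref{green}, the final state is defined by transposition: for $\varphi\in D(\A)$,
\[
\langle y(T),\varphi\rangle=(y^0,e^{-T\A}\varphi)+\int_0^T\Big[(h,e^{-(T-t)\A}\varphi)_\omega+v\cdot\mathcal Be^{-(T-t)\A}\varphi\Big]dt .
\]
Here $(\mathcal Bu)_i=-w^i(b_i)$ for $i\le m$, and $(\mathcal Bu)_i=\tau_{b_i}u^i$ for $i>m$. By the uniform boundedness principle, null controllability implies \eqref{obs} on $D(\A)$, with $|\mathcal Be^{-t\A}\varphi|^2$ added to the integrand.

Write $\varphi=\A^{-1}f$. By \eqref{flux}, $\mathcal B\A^{-1}$ is bounded and depends continuously on $\beta$. So the analogues of the sets $\mathcal O_n$ are open. They are dense, since the eigenfunction given by an interior window satisfies $\mathcal Bu=0$. This proves (c).
\end{proof}

\subsection{Lipschitz coefficients}

The last result shows that the restriction $\theta<1$ is sharp. For a general passage from high frequency estimates to null controllability, see \cite{DM}.

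\begin{theorem}\label{thm-lip}
In addition to Assumption \ref{ass}, let each $\beta^i$ be Lipschitz, and let $\omega$ meet every edge. Then the eigenfunctions which vanish on $\omega$ span a finite dimensional space. For $\gamma=1$ and any $T>0$, the system \eqref{sys} is null controllable if and only if it is approximately controllable. In particular, it is null controllable if the hypothesis of Corollary \ref{cor-uc} also holds.
\end{theorem}

\begin{proof}
Let $u$ have spectral support in $[\lambda,\lambda+1]$. Then $\norm{(\A-\lambda)u}\le\norm u$. Apply Proposition \ref{prop-hf}(a) on an edge where $\norm{u^i}\ge N^{-1/2}\norm u$. We get
\begin{equation}\label{window}
\norm u\le C\norm u_\omega
\end{equation}
whenever $\lambda\ge\lambda_0$. This proves the first assertion.

An eigenfunction vanishing on $\omega$ rules out both kinds of controllability. Suppose that there is none. By Lemma \ref{lem-fat}, it remains to prove \eqref{obs}. Inequality \eqref{window} now holds on each of the finitely many eigenspaces below $\lambda_0$ as well.

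Let $\lambda_1<\dots<\lambda_n$ be the distinct eigenvalues not exceeding $\mu$. Divide them into clusters by cutting at each gap of length at least $1/n$. Every cluster has diameter at most $1$. For large $\mu$, a cluster which meets $[0,\lambda_0]$ is a single eigenvalue. Given $u\in\mathbb E_\mu$, the spectral projection $Pu$ on some cluster therefore satisfies
\[
\norm u\le\sqrt n\,\norm{Pu}\le C\sqrt n\,\norm{Pu}_\omega .
\]
Surround this cluster by a contour of bounded length, which encloses no other $\lambda_j$ and stays at distance at least $1/(2n)$ from all of them. With $Q(x)=\prod_j(x-\lambda_j)$, we have $Pu=p(\A)u$, where
\[
p(x)=\frac1{2\pi i}\oint\frac{Q(z)-Q(x)}{(z-x)Q(z)}\,dz .
\]
This polynomial has degree less than $n$, and its coefficients are bounded by $(C\mu n)^n$. By \eqref{weyl}, inequality \eqref{poly} holds for any $p_0\in(1/(2\alpha),1)$. We conclude by Lemma \ref{lem-LR}.
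\end{proof}

\section{Concluding remarks}\label{sec-end}

For $1/2<\alpha<1$, we have characterized the finite unions of intervals from which the missing initial datum of \eqref{sys} can be recovered for all admissible coefficients. They are the anchored regions. For $\gamma=1$, they are also the regions from which the system is always null controllable. An arbitrarily small neighborhood of the junction is sufficient, while a neighborhood of a Dirichlet leaf cannot replace it.

Three questions remain open. Our counterexamples use the smoothness of $q$, and we do not know whether they exist for each bounded potential. We have not determined the exact modulus of continuity of $\beta$, between the H\"older and Lipschitz classes, at which Theorem \ref{thm-lip} ceases to hold. Finally, we have not treated $0<\alpha\le1/2$, where the edges decouple and the functional setting is different.

\end{document}
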